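# The price of conditioning in flow matching with optimal transport potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching with optimal transport potentials (OTP-FM) fits a curve of distributions to a sequence of snapshots. It couples their samples and then solves a variational problem for each sampled tuple. Without potentials, this conditioning loses nothing if the coupling is optimal. We show that with potentials it can be suboptimal in every dimension $d\ge2$. We determine the worst-case loss, up to absolute constants, for every number $K$ of equally spaced intermediate snapshots, every strength and every symmetric unimodal temporal kernel. A random tree of $K+1$ two-marginal transport plans attains the bound. For log-concave kernels the loss is an absolute constant, whereas chaining consecutive plans can lose a factor of order $K^2$. Over all unimodal kernels, the largest unavoidable loss has order $K^{2/3}$. For tails $|t|^{-\alpha}$ with $2<\alpha<3$, at grid-scale width and large strength, it has order $K^{(\alpha-2)(3-\alpha)}$.

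## 1. Introduction

Conditional flow matching replaces a problem about distributions with many small problems about samples. For two marginals the replacement is exact: straight lines between optimally coupled samples solve dynamic optimal transport (OT) [16].

Kansal et al. [8] extend this approach to intermediate snapshots. They add to the dynamic OT action a potential for each snapshot, spread in time by a kernel. This is the *OTP problem*. Their algorithm solves a conditional version of it under a fixed coupling, and they leave the passage to the marginal problem to future work.

We ask what is lost in that passage, and whether the temporal kernel affects the loss. The marginal problem may rematch its particles to a snapshot at every instant. A conditional path keeps one sample of that snapshot for as long as the kernel acts. Our contributions are:

- **A formula for the loss.** The worst-case ratio between the best conditional action and the marginal optimum is comparable to an explicit function of the kernel, the strength and $K$ (Theorem 3.2). The constants are absolute.
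- **A coupling that attains it.** It uses as many two-marginal plans as the consecutive coupling of [8], arranged in a random tree that does not depend on the data (Theorem 4.1).
- **Consequences for design.** For Gaussian, box and triangular kernels, the tree gives a simulation-free constant-factor approximation of the marginal problem. For power tails, the loss is not monotone in the tail exponent (Corollaries 3.3–3.5).

## 2. Background and preliminaries

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if both directions hold. We write $[K]=\{1,\dots,K\}$.

### 2.1 The OTP problem

Let $N=K+1$, $h=1/N$ and $t_k=kh$, and let $\mu_0,\dots,\mu_N\in\mathcal P_2(\mathbb R^d)$. Fix a strength $w>0$ and a *unimodal kernel* $\lambda$, meaning a bounded even probability density that is nonincreasing on $[0,\infty)$. The OTP problem with squared Wasserstein potentials minimizes

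$$\int_0^1\Big[\tfrac12|\dot\rho_t|^2+w\sum_{k=1}^K\lambda(t-t_k)\,W_2^2(\rho_t,\mu_k)\Big]dt$$

over curves from $\mu_0$ to $\mu_N$. Here $|\dot\rho_t|$ is the metric speed. Its square is the least value of $\int|u_t|^2d\rho_t$ allowed by the continuity equation [2].

We measure time in units of $h$ and multiply the action by $2h$. Put

$$\kappa(t)=2wh^2\lambda(ht),\qquad Q(t)=\sum_{k=1}^K\kappa(t-k),\qquad q=\int_0^K\kappa .$$

Monotonicity gives $q\le\int_0^N\kappa(t-k)\,dt\le2q$ for every $k\in[K]$. For a curve $z$ and points $y_1,\dots,y_K$ in any metric space, define

$$\mathcal A(z;y)=\int_0^N\Big[|\dot z_t|^2+\sum_{k=1}^K\kappa(t-k)\,\mathsf d(z_t,y_k)^2\Big]dt .$$

The *marginal action* is $F(\rho)=\mathcal A(\rho;\mu)$. Let $F^*$ be its infimum over curves from $\mu_0$ to $\mu_N$.

### 2.2 Conditional solutions

For a tuple $x=(x_0,\dots,x_N)$ of points, let

$$c(x)=\min\{\mathcal A(X;x):X_0=x_0,\ X_N=x_N\}.$$

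The Euler–Lagrange equation $\ddot X=\sum_k\kappa(t-k)(X-x_k)$ is linear. The minimizer is therefore

$$X_t=\sum_{k=0}^Na_k(t)\,x_k, \tag{1}$$

where the scalar functions $a_k$ can be computed once, before training. The algorithm of [8] approximates this path by freezing each force at $t_k$. The exact path (1) is also simulation-free, and we use it throughout.

For a coupling $\pi$ of the marginals, the *conditional action* is $C(\pi)=\mathbb E_\pi c(x)$. Let $C^*$ be its minimum. Lower bounds on $C^*$ apply to all conditional paths joining $x_0$ to $x_N$, including frozen-force paths.

Formula (1) holds in every Hilbert space. So $C(\pi)$ is also the least action of a curve in $L^2(\pi;\mathbb R^d)$ with data $x_k$. The map from a random variable to its law is 1-Lipschitz. The induced curve $\rho^\pi_t=\mathrm{Law}(X_t)$ therefore satisfies

$$F^*\le F(\rho^\pi)\le C(\pi).$$

By Jensen's inequality, the last bound also holds when the kinetic energy is that of the flow matching velocity $\mathbb E[\dot X_t\mid X_t]$.

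## 3. The conditioning gap

The *conditioning gap* is

$$\Gamma_d=\Gamma_d(K,w,\lambda)=\sup C^*/F^*,$$

where the supremum is over marginals on $\mathbb R^d$ with $F^*>0$. All proofs are in Appendix A.

### 3.1 Exactness

**Proposition 3.1.** *For all $K,w,\lambda$, we have $\Gamma_1=1$ and $\Gamma_d>1$ for $d\ge2$.*

### 3.2 A formula for the gap

Define a relaxation length and a conductance between neighboring snapshots:

$$\ell=\min\{K,\lceil q^{-1/2}\rceil\},\qquad \gamma=\min_{0<s\le1/2}\Big\{\frac1s+\int_{1/2-s}^1\kappa\Big\}\in[2,\,2+q].$$

The *lag measure* on $[K]$ is

$$\nu=\sum_{m=1}^{K-1}\kappa(m)\,\delta_m+\frac{\gamma}{\ell^2}\,\delta_\ell .$$

It describes how strongly the action links snapshots $m$ steps apart. The last atom accounts for kinetic energy. For real $p\ge1$, put

$$V(p)=\int\min\Big(\frac mp,1\Big)^2d\nu(m),\qquad J(p)=\int\min\Big(\frac mp,1\Big)d\nu(m),\qquad S=\int m^2\,d\nu(m),$$

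and define

$$\Phi=\max_{1\le p\le K}\frac{\min\{J(p),\,S/p^2\}}{V(p)}\ \ge1 .$$

**Theorem 3.2 (The conditioning gap).** *For every $d\ge2$, $K\ge1$, $w>0$ and unimodal kernel $\lambda$,*
$$\Gamma_d(K,w,\lambda)\asymp\Phi .$$

The formula comes from a large regular polygon that rotates by one vertex every $p$ snapshots. As a measure it is periodic, and following it costs about $V(p)$ per snapshot. A particle has two options. It can jump back once per period, at cost $J(p)$, or keep circling, at cost $S/p^2$. The theorem says that, up to a constant, no data in any dimension are worse than these polygons.

### 3.3 Design space of kernels

Let $d\ge2$.

**Corollary 3.3 (Log-concave kernels).** *If $\lambda$ is log-concave, then $\Gamma_d\lesssim1$.*

This covers all three shapes used in [8], at every width and strength.

**Corollary 3.4 (Worst kernel).** *We have $\sup_{w,\lambda}\Gamma_d(K,w,\lambda)\asymp K^{2/3}$.*

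**Corollary 3.5 (Power tails).** *Let $\lambda(t)=\tau^{-1}\eta(t/\tau)$, where $\eta$ is a unimodal kernel comparable to $(1+|t|)^{-\alpha}$ and $\alpha>1$. Assume $h\le\tau\le1/16$ and $w\tau^2\ge h$, and put $n=1/\tau$. Up to constants depending only on $\eta$, the gap is as follows.*

| Tail exponent | $\Gamma_d$ |
|---|---|
| $1<\alpha<2$ | $1$ |
| $\alpha=2$ (Cauchy) | $\log n$ |
| $2<\alpha<3$ | $n^{(\alpha-2)(3-\alpha)}$ |
| $\alpha=3$ | $\log n/\log\log n$ |
| $\alpha>3$ | $1$ |

## 4. The tree coupling

### 4.1 Algorithm

Fix an optimal plan for each pair of marginals. For a spanning tree $T$ on $\{0,\dots,N\}$, let $\pi_T$ be the Markov coupling that glues these plans along the edges of $T$. Only $K+1$ plans need to be computed. The consecutive coupling of [8] is the case where $T$ is the path $0,1,\dots,N$.

**Algorithm 1.** If $qK^2<4$, return the star centered at $0$. Otherwise:

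1. *Top scale.* Let $B$ be the largest power of two with $B^2J(B)\le S$.
2. *Intermediate scales.* Set $L_0=1$. While $L_i<B$, let $L_{i+1}$ be the least power of two $L>L_i$ such that $J(L)\le J(L_i)/2$ or $L=B$. Write $L_r=B$.
3. *Blocks.* Draw $u$ uniformly from $\{0,\dots,B-1\}$. The level-$i$ *cuts* are the integers $b\equiv u\pmod{L_i}$ with $L_i\le b\le K-L_i$. Cut $b$ separates $b$ from $b+1$. These cuts divide $[K]$ into level-$i$ blocks.
4. *Leaders.* Rank $[K]$ uniformly at random. Let $j^{(i)}$ be the highest-ranked element of the level-$i$ block containing $j$.
5. *Edges.* Join $j^{(i)}$ to $j^{(i+1)}$ whenever they differ. Join the leaders of adjacent level-$r$ blocks.
6. *Endpoints.* Choose $\sigma\in(0,N/2]$ with $\sigma\int_0^\sigma Q=1$. Join $0$ to one index $k$, drawn with probability $\sigma\int_0^\sigma\kappa(t-k)\,dt$. Attach $N$ symmetrically.

The random choices are independent. The number $\sigma$ exists because $\frac N2\int_0^{N/2}Q\ge qK^2/4\ge1$.

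### 4.2 Theoretical bounds

**Theorem 4.1 (Tree coupling).** *For all marginals in every dimension, the tree of Algorithm 1 satisfies*
$$\mathbb E_T\,F(\rho^{\pi_T})\le\mathbb E_T\,C(\pi_T)\lesssim\Phi\,F^* .$$

The next two results concern the marginal action of the induced curve itself. The first shows that the consecutive coupling can deteriorate as snapshots are added.

**Proposition 4.2 (Consecutive coupling).** *Fix $w$ and $\lambda$, and let $K\to\infty$. Then $\Phi$ stays bounded. However, there are planar marginals whose consecutive coupling $\pi$ satisfies $F(\rho^\pi)\ge c_{w,\lambda}K^2F^*>0$, with $c_{w,\lambda}>0$.*

The second shows that optimizing the coupling and the conditional paths jointly does not remove the gap from the resulting flow.

**Proposition 4.3 (Optimal couplings).** *Let $\eta$ be as in Corollary 3.5 with $2<\alpha<3$, and let $\kappa=\eta/\int_0^1\eta$. For all large $K$ there are planar marginals such that every minimizer $\pi$ of $C$ satisfies*
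$$F(\rho^\pi)\ge c_\eta\,K^{(\alpha-2)(3-\alpha)}F^*>0 .$$

Here $\tau=h$ and $wh\ge1$, so Corollary 3.5 shows that this order is sharp.

## 5. Related work

Consecutive optimal plans are used in transport splines [6], multimarginal flow matching [14] and OTP-FM [8]. They are natural for kinetic energy, which Lisini's superposition principle [12] lifts to particles without loss. Lavenant [10] explains why Eulerian and particle formulations can differ for other functionals. Wang, Zhou and Zhang [18] bound a related gap by curvature, for smooth two-parameter families of measures.

The closest approximation result we know is due to von Lindheim [11]. Gluing all marginals to one random reference gives a factor two for the barycenter problem, which has a single unknown measure. Theorem 4.1 treats a whole unknown curve. Li and Anantharam [9] show that no coupling can be within a universal factor of optimal for all pairs of measures, for squared cost in $d\ge2$. Our bounds must therefore use the time structure.

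Abedi [1] lifts fractional Sobolev curves of measures without loss when all pairwise optimal plans are compatible. He also shows that finite-energy lifts on continuous paths can fail to exist otherwise. We assume no compatibility and determine the size of the loss.

Our polygons adapt the winding obstruction to lifting circle-valued maps [5, 17]. That theory has a known threshold at $W^{1/2,2}$, which corresponds to $\alpha=2$. The proofs also use several classical tools: random hierarchical partitions and rankings [3, 7], averaged moduli of smoothness, concave majorants from interpolation theory [4], and the Modica–Mortola argument [13]. To our knowledge, the formula for $\Gamma_d$, the resulting growth rates and the guarantee for the OTP problem are new.

## 6. Conclusion

The worst-case cost of conditioning is governed by one explicit quantity $\Phi$, and $K+1$ two-marginal plans suffice to attain it.

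**Practical recommendations.** To approximate the OTP minimum, use a log-concave kernel, the exact paths (1) and Algorithm 1. The choice of tree matters when the kernel or the relaxation length spans many snapshots.

**Limitations and future work.** The absolute constants are not optimized, and we report no experiments. We treat equal spacing and equal strengths. Our guarantees concern the population action, not training error or accuracy at held-out times. We do not determine the best value of $F(\rho^\pi)/F^*$ over all couplings, which may be smaller than $C^*/F^*$.

## Appendix A. Proofs of theorems

We use the standard facts that $W_2$ is a geodesic metric and that the quantile coupling is optimal on the line [15].

### A.1 Reduction to a discrete energy

For points $y_1,\dots,y_K$ in a metric space, define

$$D_m^2=\sum_{j=1}^{K-m}\mathsf d(y_j,y_{j+m})^2,\qquad\omega(L)=\max_{1\le m\le L}D_m,\qquad\mathcal E(y)=\int\omega(m)^2\,d\nu(m).$$

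Empty sums are zero.

**Lemma A.1.** *For positive integers $L,m$:*

*(a) $\omega(L)\le\lceil L/m\rceil\,\omega(m)$.*

*(b) If $L\le K$, then $\omega(L)^2\le\frac8L\sum_{i\le L}D_i^2$.*

*Proof.* Minkowski's inequality gives $D_{m+m'}\le D_m+D_{m'}$, which proves (a).

For (b), let $m\le L<K$. Enclose $j$ and $j+m$ in an interval of $L+1$ indices in $[K]$. Average the inequality

$$\mathsf d(y_j,y_{j+m})^2\le2\mathsf d(y_j,y_i)^2+2\mathsf d(y_i,y_{j+m})^2$$

over $i$ in that interval, and sum over $j$. This gives $D_m^2\le\frac8{L+1}\sum_{i\le L}D_i^2$. The case $L=K$ follows because $\omega(K)=\omega(K-1)$. ∎

**Lemma A.2.** *Assume $qK^2\ge4$. Every absolutely continuous curve $z$ satisfies $\mathcal E(y)\lesssim\mathcal A(z;y)$. In a geodesic space, some curve satisfies $\mathcal A(z;y)\lesssim\mathcal E(y)$. If $\ell=1$, that curve can be chosen to run from $y_1$ to $y_K$.*

*Proof.* Here $\ell=\lceil q^{-1/2}\rceil$. Write $\mathcal A=\mathcal A(z;y)$, and let $U_k$ be its $k$-th potential term.

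**Kernel terms.** Let $j<k$ and $|t-(j+k)/2|\le1/4$. Both $|t-j|$ and $|t-k|$ are at most $k-j$, so

$$\kappa(k-j)\,\mathsf d(y_j,y_k)^2\le2\kappa(t-j)\,\mathsf d(z_t,y_j)^2+2\kappa(t-k)\,\mathsf d(z_t,y_k)^2 .$$

With one index fixed, these time intervals have disjoint interiors. Integrating and summing gives $\sum_m\kappa(m)D_m^2\le4\mathcal A$.

By Lemma A.1(b), $\sum_{m\le L}\omega(m)^2\le8\sum_{m\le L}D_m^2$. Since $\kappa$ is nonincreasing, summation by parts yields

$$\sum_{m=1}^{K-1}\kappa(m)\,\omega(m)^2\le32\,\mathcal A. \tag{2}$$

**Kinetic term.** We claim that

$$\omega(\ell)^2\lesssim\ell^2\mathcal A. \tag{3}$$

If $\int_\ell^K\kappa\ge q/2$, this follows from (2) and $q\ge\ell^{-2}$.

Otherwise $\int_0^\ell\kappa\ge q/2$. Then each $\kappa(\cdot-k)$ has mass at least $q/2$ on $[k-\ell,k+\ell]\cap[0,N]$. Some time $s_k$ in this window satisfies $\mathsf d(z_{s_k},y_k)^2\le2U_k/q$. For $m\le\ell$, it follows that

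$$\mathsf d(y_j,y_{j+m})^2\le\frac{6(U_j+U_{j+m})}q+9\ell\int_{[j-\ell,\,j+2\ell]\cap[0,N]}|\dot z|^2 .$$

Summing over $j$ proves (3). If $q<1$, then $\gamma\le3$, and the first assertion of the lemma follows.

**The factor $\gamma$.** Let $q\ge1$, so $\ell=1$. Put $\delta=\mathsf d(y_j,y_{j+1})$, and let $\mathcal A_j$ be the action on $[j,j+1]$. Shift this interval to $[0,1]$.

The potential is at least $\frac12\min\{\kappa(t),\kappa(1-t)\}\delta^2$. Hence $\mathcal A_j\ge\delta^2\int_{1/2}^1\kappa$.

Put $f(s)=\int_{1/2-s}^{1/2}\kappa$. For each $s\le1/2$, at least one of the following holds:

- $z$ stays farther than $\delta/4$ from $y_j$ throughout $[\frac12-s,\frac12]$;
- $z$ stays farther than $\delta/4$ from $y_{j+1}$ throughout $[\frac12,\frac12+s]$;
- $z$ travels a distance $\delta/2$ in time at most $2s$.

Thus $16\mathcal A_j\ge\delta^2\min\{f(s),1/s\}$.

If $f(1/2)\ge2$, choose $s$ with $f(s)=1/s$ to get $\gamma\delta^2\le33\mathcal A_j$. Otherwise, $s=1/2$ in the definition of $\gamma$ gives $\gamma\delta^2\le4\delta^2+\mathcal A_j$. Summing over $j$ and using (3) gives $\gamma D_1^2\lesssim\mathcal A$. This proves the first assertion.

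**Construction of a curve.** Select the indices of $[K]$ in a uniformly random residue class modulo $\ell$. Let $z_a=y_a$ at each selected index $a$, and join consecutive selected points by geodesics. Keep $z$ constant before the first selected index and after the last.

If $\ell>1$, use constant speed. If $\ell=1$, traverse each geodesic at constant speed during $[j+\frac12-s,\,j+\frac12+s]$, where $s$ attains $\gamma$.

Let $i(t)=\max(1,\lfloor t\rfloor)$ for $t<N$, and let $e_i=\sup_{i(t)=i}\mathsf d(z_t,y_i)$. A point on a geodesic from $y_a$ to $y_b$ is within $\mathsf d(y_a,y_i)+\mathsf d(y_b,y_i)$ of $y_i$. Therefore

$$e_i^2\le2\sum_{\substack{a\text{ selected}\\|a-i|\le\ell}}\mathsf d(y_a,y_i)^2,\qquad\text{and so}\qquad\mathbb E\sum_ie_i^2\le4\,\omega(\ell)^2 .$$

Now use $\mathsf d(z_t,y_k)\le e_{i(t)}+\mathsf d(y_{i(t)},y_k)$. For $m\ge1$, the pairs $(t,k)$ with $m\le|t-k|<m+1$ contribute

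$$\lesssim\kappa(m)\big(\omega(\ell)^2+\omega(m+1)^2\big)$$

to the expected potential, and $\omega(m+1)\le2\omega(m)$.

If $\ell>1$, the pairs with $|t-k|<1$ contribute $\lesssim q\,\omega(\ell)^2$. The expected kinetic term is $D_\ell^2/\ell^2$. Also $\sum_{m<K}\kappa(m)\le q\le4/\ell^2$. Every contribution is therefore $\lesssim\mathcal E(y)$.

If $\ell=1$, then $\omega(\ell)\le\omega(m)$. The kinetic term and the pairs with $|t-k|<1$ together contribute at most

$$\Big(\frac1{2s}+2\int_{1/2-s}^1\kappa\Big)D_1^2\le2\gamma D_1^2 .$$

In both cases, some residue class gives the required curve. ∎

### A.2 The random tree

Let $T$ be the graph on $[K]$ built in steps 1–5. It is a tree, because the top-level leaders form a path and every other vertex has exactly one parent, of higher rank.

Give each edge $\{j,k\}$ the length $\mathsf d(y_j,y_k)$. Let $\mathsf d_T$ be the resulting path distance. Define $D_{T,m}$, $\omega_T$ and $\mathcal E_T$ as above, using $\mathsf d_T$.

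**Lemma A.3.** *For points in any metric space, $\mathbb E\,\mathcal E_T\lesssim\Phi\,\mathcal E(y)$.*

*Proof.* **Scales.** The function $J(p)$ is nonincreasing and $pJ(p)$ is nondecreasing. We have $J(1)\le S$, while $p^2J(p)>S$ for $p>K$. So $B$ exists and $B\le K$. The definitions give

$$J(B)\le\frac S{B^2}\le4J(B),\qquad J(L_{i+1})\ge\frac{J(L_i)}4\ \ (i<r),\qquad J(L_{i+1})\le\frac{J(L_i)}2\ \ (i<r-1). \tag{4}$$

The partitions are nested, and every level-$i$ block has between $L_i$ and $3L_i$ elements.

**Edge lengths.** Given $u$, each leader is uniform in its block. Hence

$$\mathbb E\big[\mathsf d(y_j,y_{j^{(i)}})^2\mid u\big]\le g_i(j):=\frac1{L_i}\sum_{|k-j|\le3L_i}\mathsf d(y_j,y_k)^2 .$$

Lemma A.1(a) gives $\sum_jg_i(j)\lesssim\omega(L_i)^2$.

Put $\delta_i(j)=\mathsf d(y_{j^{(i)}},y_{j^{(i+1)}})$. Then $\mathbb E[\delta_i(j)^2\mid u]\le2g_i(j)+2g_{i+1}(j)$. This bound is deterministic, and its sum over $j$ is $\lesssim\omega(L_{i+1})^2$.

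For a top-level cut $b$, let $\zeta_b$ be the length of the edge between the two adjacent leaders. These leaders are independent given $u$, so

$$\mathbb E[\zeta_b^2\mid u]\le G(b):=\frac1{B^2}\sum_{j,k\in(b-3B,\,b+3B]\cap[K]}\mathsf d(y_j,y_k)^2,\qquad\sum_bG(b)\lesssim\omega(B)^2 .$$

**Tree distances.** Fix $j$ and $k=j+m$. Let $I_i$ indicate that $[j,k)$ contains a level-$i$ cut. These indicators depend only on $u$, are nonincreasing in $i$, and satisfy $\mathbb EI_i\le\min(m/L_i,1)$. We have

$$\mathsf d_T(j,k)\le\sum_{i<r}I_i\big(\delta_i(j)+\delta_i(k)\big)+\sum_{\text{top cuts }b\in[j,k)}\zeta_b .$$

For numbers $v_i\ge0$, apply Cauchy–Schwarz at the largest index with $I_n=1$. This gives

$$\Big(\sum_{i<r}I_iv_i\Big)^2\le3\sum_{i\le n<r}I_n\,(3/2)^{n-i}v_i^2 .$$

The sum over top cuts has at most $\lceil m/B\rceil$ terms. Each integer is a top cut with probability at most $1/B$. The mean square of that sum is therefore at most $\lceil m/B\rceil B^{-1}\sum_{b=j}^{k-1}G(b)$.

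Summing over $j$, we obtain

$$\mathbb ED_{T,m}^2\lesssim\sum_{i\le n<r}(3/2)^{n-i}\min\Big(\frac m{L_n},1\Big)\omega(L_{i+1})^2+\Big(\min\Big(\frac mB,1\Big)+\frac{m^2}{B^2}\Big)\omega(B)^2 .$$

The right side is nondecreasing in $m$. By Lemma A.1(b), it also bounds $\mathbb E\,\omega_T(m)^2$, up to a constant. Integrating against $\nu$ and using (4) gives

$$\mathbb E\,\mathcal E_T\lesssim\sum_{i=0}^rJ(L_i)\,\omega(L_i)^2. \tag{5}$$

**Reduction to polygon profiles.** Define

$$\varphi(v)=\min_{m\in[K]}\Big(1+\frac{4v}{m^2}\Big)\omega(m)^2 .$$

Monotonicity of $\omega$ and Lemma A.1(a) give $\omega(L)^2\le\varphi(L^2)\le5\omega(L)^2$ for $L\in[K]$.

The function $\varphi$ is nonnegative, nondecreasing, concave and piecewise linear on $[0,\infty)$. On $[1,K^2]$ it is therefore a finite sum

$$\varphi(v)=\sum_p\beta_p\min(v/p^2,1),\qquad\beta_p\ge0,\quad p\in[1,K].$$

For each $p$, we claim that

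$$\sum_{i=0}^rJ(L_i)\min(L_i^2/p^2,1)\lesssim\min\{J(p),S/p^2\}. \tag{6}$$

The terms with $L_i\ge p$ sum to at most $3J(p)$, by (4). The terms with $L_i<p$ sum to at most $J(p)\sum_{L_i<p}L_i/p\le2J(p)$, because $L_iJ(L_i)\le pJ(p)$. Finally, the whole sum is at most $BJ(B)\sum_iL_i/p^2\le2S/p^2$. This proves (6).

Combining (5) and (6),

$$\mathbb E\,\mathcal E_T\lesssim\Phi\sum_p\beta_pV(p)=\Phi\int\varphi(m^2)\,d\nu(m)\le5\Phi\,\mathcal E(y).\qquad∎$$

### A.3 Proof of Theorem 4.1

Let $\rho$ be any curve from $\mu_0$ to $\mu_N$ with finite action. All norms below are $L^2$ norms of random vectors.

**The case $qK^2<4$.** Every $\rho_t$ satisfies $W_2^2(\rho_t,\mu_0)\le NF(\rho)$. Under the star coupling, the straight path $X$ from $x_0$ to $x_N$ has kinetic term at most $F(\rho)$. It also satisfies

$$\|X_t-x_k\|\le\|X_t-x_0\|+W_2(\mu_0,\mu_k)\le2\sqrt{NF(\rho)}+W_2(\rho_t,\mu_k).$$

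Its potential term is thus $\lesssim(1+qKN)F(\rho)\lesssim F(\rho)$.

**The case $qK^2\ge4$.** Fix the tree on $[K]$ and glue $x_1,\dots,x_K$ along it. Then $\|x_j-x_k\|\le\mathsf d_T(j,k)$, with edge lengths measured in $W_2$. Lemma A.2 in $L^2$ gives a curve $Y$ with $\mathcal A(Y;x)\lesssim\mathcal E_T$. Lemmas A.3 and A.2 then give

$$\mathbb E\,\mathcal A(Y;x)\lesssim\Phi\,\mathcal E(\mu)\lesssim\Phi\,F(\rho). \tag{7}$$

It remains to attach the endpoints. Draw $(t,k)\in[0,\sigma]\times[K]$ with density $\sigma\kappa(t-k)$, so that $k$ has the law in step 6. For any curve $z$ and data $y$, the triangle inequality through $z_t$ gives

$$\mathbb E\,\mathsf d(z_0,y_k)^2\le2\sigma\,\mathcal A(z;y).$$

Apply this to both $\rho$ and $Y$. Since $\|x_0-Y_0\|\le W_2(\mu_0,\mu_k)+\|x_k-Y_0\|$, we get

$$\mathbb E\|x_0-Y_0\|^2\le4\sigma\big(F(\rho)+\mathcal A(Y;x)\big).$$

The same bound holds at $N$. Set

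$$X_t=Y_t+\Big(1-\frac t\sigma\Big)_+(x_0-Y_0)+\Big(1-\frac{N-t}\sigma\Big)_+(x_N-Y_N).$$

This curve has the required endpoints. Since $\int_0^\sigma Q=1/\sigma$,

$$C(\pi_T)\le\mathcal A(X;x)\le2\mathcal A(Y;x)+\frac4\sigma\big(\|x_0-Y_0\|^2+\|x_N-Y_N\|^2\big).$$

Take expectations, use (7), and take the infimum over $\rho$. ∎

### A.4 Proof of Theorem 3.2

The upper bound follows from Theorem 4.1. For the lower bound, write $|\nu|$ for the mass of $\nu$. Since $V(p)$ is nonincreasing and $p^2V(p)$ is nondecreasing, every $p_0\in[1,K]$ satisfies

$$\Phi\le\frac{\max\{|\nu|,\,S/p_0^2\}}{V(p_0)}. \tag{8}$$

If $K=1$, then $\Phi=1$. If $qK^2<4$, then $\ell>K/2$, $|\nu|\lesssim K^{-2}$ and $V(K)\ge2K^{-2}$, so (8) with $p_0=K$ gives $\Phi\lesssim1$. In both cases it is enough that $\Gamma_d\ge1$.

Now assume $K\ge2$ and $qK^2\ge4$. Fix $p\in[1,K]$ and put $P=2p$.

**The marginals.** Choose $R\ge K$ with $2\pi R$ an integer, and let $\iota(\theta)=Re^{i\theta/R}\in\mathbb R^2$. For $k\in[K]$, let

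$$\mu_k=\text{the uniform measure on }\iota(k/P+\mathbb Z). \tag{9}$$

Then $W_2(\mu_j,\mu_k)\le\min(|j-k|/P,1)$, so $0<\mathcal E(\mu)\le KV(p)$. Take $\mu_0$ and $\mu_N$ to be the endpoints of the curve from Lemma A.2. This gives $0<F^*\lesssim KV(p)$.

By Lemma A.2 again, it suffices to show that every tuple with $x_k\in\operatorname{supp}\mu_k$ satisfies

$$\mathcal E(x)\gtrsim K\min\{J(p),S/p^2\}. \tag{10}$$

If some $|x_k-x_1|>R$, then $D_1^2\ge R^2/K\ge K$, and $\mathcal E(x)\ge K|\nu|\ge KJ(p)$.

Otherwise we can write $x_k=\iota(\theta_k)$, with $\theta_k=k/P-n_k$, $n_k\in\mathbb Z$ and $|\theta_k-\theta_1|\le\pi R/3$. Then $|x_j-x_k|\ge\frac2\pi|\theta_j-\theta_k|$. It is enough to prove (10) for the real sequence $\theta$. Let $M=\lfloor K/2\rfloor\ge K/3$.

**Circling tuples.** Suppose $\omega(M)\ge\sqrt K\,M/(8P)$. Lemma A.1(a) and monotonicity give $\omega(m)\ge\frac m{3M}\omega(M)$ for all $m\le K$. Hence $\mathcal E(\theta)\gtrsim KS/p^2$.

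**Jumping tuples.** Suppose $\omega(M)<\sqrt K\,M/(8P)$. For an integer $m\le\min(p,M)$, let $M'\in[M/2,M]$ be a multiple of $m$. The triangle and Cauchy–Schwarz inequalities give

$$\frac{M'}m\sum_j|n_{j+m}-n_j|\ \ge\ \sum_j|n_{j+M'}-n_j|\ \ge\ \frac{(K-M')M'}P-\sqrt K\,\omega(M)\ \ge\ \frac{KM}{8P}.$$

Because $m/P\le1/2$, every integer $n$ satisfies $|m/P-n|^2\ge|n|/4$. Hence $D_m^2\ge Km/(32P)$.

Since $\lfloor\min(p,M)\rfloor\ge p/6$, monotonicity extends this to $\omega(m)^2\gtrsim K\min(m/p,1)$ for all $m\le K$. Thus $\mathcal E(\theta)\gtrsim KJ(p)$.

This proves (10). Maximizing over $p$ completes the proof. ∎

### A.5 Proofs of the corollaries

**Corollary 3.3.** We may assume $K\ge2$ and $qK^2\ge4$. Put $b=\gamma/\ell^2$, so $V(\ell)\ge b$. If $\kappa(1)=0$, apply (8) with $p_0=\ell$.

Otherwise, let $m_0$ be the least positive integer such that $m_0=K-1$ or $\kappa(1+m_0)\le\kappa(1)/2$. Put $a=m_0\kappa(1)$. By log-concavity, the weights $\kappa(m)$, $m<K$, decay geometrically on the scale $m_0$. They exceed $\kappa(1)/2$ for $m\le m_0$. Hence

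$$|\nu|\lesssim a+b,\qquad S\lesssim am_0^2+b\ell^2,\qquad V(m_0)\gtrsim a .$$

By (8), it suffices to show $V(p_0)\gtrsim a+b$ for $p_0=\max(m_0,\ell)$.

- If $m_0=\ell$, this is immediate.
- If $\ell>m_0$, then $q<1$, and $a\lesssim q\le4/\ell^2\le2b$.
- If $m_0>\ell$, then $\kappa(2)>\kappa(1)/2$. Log-concavity gives $\kappa(0)\le2\kappa(1)$. So $q\le\sum_{m=0}^{K-1}\kappa(m)\lesssim a$, and $b\le(2+q)/\ell^2\le3q\lesssim a$. ∎

**Corollary 3.4.** Since $\nu$ is supported on $[1,K]$, we have $J(p)\le pV(p)$ and $S/p^2\le(K/p)^2V(p)$. Hence $\Phi\le K^{2/3}$.

Conversely, take $\kappa=\mathbf 1_{[-1,1]}+K^{-7/3}\mathbf 1_{[-K,K]}$. Then $\ell=1$ and $\gamma\asymp1$. At $p=K^{2/3}$ we have $V(p)\lesssim K^{-4/3}$, while $J(p)$ and $S/p^2$ are both $\gtrsim K^{-2/3}$. ∎

**Corollary 3.5.** Constants here depend on $\eta$. Put $\bar\tau=\tau/h$. Then

$$q\asymp wh,\qquad K/\bar\tau\asymp n,\qquad\kappa(m)\asymp(q/\bar\tau)(1+m/\bar\tau)^{-\alpha}.$$

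The hypothesis $w\tau^2\ge h$ gives $\ell\lesssim\bar\tau$ and $\gamma/\ell^2\lesssim q$. The lags in $[\bar\tau/2,\bar\tau]$ carry mass comparable to $q$. The atom at $\ell$ therefore changes $V$, $J$ and $S$ only by constant factors.

For $p\le\bar\tau$ we have $V\asymp J\asymp q$. For $p=v\bar\tau$ with $1\le v\lesssim n$, summing gives the following orders.

| | $V(p)/q$ | $J(p)/q$ | $S/(qp^2)$ |
|---|---|---|---|
| $1<\alpha<2$ | $v^{1-\alpha}$ | $v^{1-\alpha}$ | $n^{3-\alpha}/v^2$ |
| $\alpha=2$ | $1/v$ | $\log(2v)/v$ | $n/v^2$ |
| $2<\alpha<3$ | $v^{1-\alpha}$ | $1/v$ | $n^{3-\alpha}/v^2$ |
| $\alpha=3$ | $\log(2v)/v^2$ | $1/v$ | $\log n/v^2$ |
| $\alpha>3$ | $1/v^2$ | $1/v$ | $1/v^2$ |

The first and last rows give $\Phi\asymp1$. In the middle rows, the ratio defining $\Phi$ has order

$$\min\{\log2v,\ n/v\},\qquad\min\{v^{\alpha-2},\ (n/v)^{3-\alpha}\},\qquad\frac{\min\{v,\log n\}}{\log2v}.$$

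Up to constants, these are maximized at $v=n/\log n$, $v=n^{3-\alpha}$ and $v=\log n$, respectively. ∎

### A.6 Proofs of the propositions

**Proposition 3.1.** On the line, realize any curve $\rho$ and all the marginals by their quantile functions. This preserves all $W_2$ distances, so $C^*\le F(\rho)$.

For $d\ge2$, let $\mu_k$ be uniform on $\{\pm v_k\}$, where

$$v_0=e_1+b_0e_2,\qquad v_N=e_1+b_Ne_2,\qquad v_1=\delta e_2,$$

and all other $v_k$ are zero. Choose a small nonzero pair $(b_0,b_N)$ such that $g=b_0a_0+b_Na_N$ satisfies $\int_0^N\kappa(t-1)g(t)\,dt=0$.

The function $g$ is a nonzero solution of $\ddot g=Qg$, so its zeros are isolated. It therefore takes both signs on sets of positive $\kappa(t-1)\,dt$-measure.

Integration by parts shows that the term of $c$ involving both endpoints is $2\dot a_0(N)\,x_0\cdot x_N$. We have $\dot a_0(N)<0$, since $a_0$ is a nonnegative, nonzero solution of the same equation that vanishes at $N$. For small $\delta>0$, some minimizing tuple $x$ therefore has $x_0=v_0$ and $x_N=v_N$. The uniform law $\pi$ on $\{\pm x\}$ is an optimal coupling.

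Along the path of $x$, we have $e_2\cdot X_t=g(t)+O(\delta)$. So for small $\delta$, the inequality $X_t\cdot x_1<0$ holds on a set of positive weight. On that set,

$$W_2^2(\rho_t^\pi,\mu_1)\le|X_t+x_1|^2<|X_t-x_1|^2 .$$

Hence $F^*\le F(\rho^\pi)<C^*$. ∎

**Proposition 4.2.** Constants here depend on $w$ and $\lambda$. For large $K$ we have $|\nu|\lesssim1/K$ and $V(K)\gtrsim1/K$. So (8) with $p_0=K$ bounds $\Phi$.

Return to the original time interval $[0,1]$ and the original action. Let $n=\lfloor N/4\rfloor$, and let $\mu_k$ be uniform on $\{e^{2\pi i(t_k+j/n)}:0\le j<n\}$. Then $\mu_0=\mu_N$. The constant curve has action at most $wK(\pi/n)^2\lesssim1/K$. The optimum is positive because $\mu_0\ne\mu_1$.

Rotation by $2\pi h$ sends each atom of $\mu_k$ to its unique nearest atom of $\mu_{k+1}$. The consecutive coupling is therefore $x_k=e^{2\pi it_k}x_0$. Its conditional path is $X_t=z_K(t)x_0$, where $z_K$ has both endpoints equal to $1$ and minimizes

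$$\tfrac12\int_0^1|\dot z|^2+w\int_0^1\Lambda_K|z-m_K|^2 .$$

Here $\Lambda_K(t)=\sum_k\lambda(t-t_k)$ and $m_K(t)=\Lambda_K(t)^{-1}\sum_k\lambda(t-t_k)e^{2\pi it_k}$.

Since $\lambda$ has bounded variation, the Riemann sums converge uniformly:

$$h\Lambda_K\to\Lambda(t)=\int_0^1\lambda(t-s)\,ds,\qquad m_K\to m(t)=\frac1{\Lambda(t)}\int_0^1\lambda(t-s)e^{2\pi is}\,ds .$$

The function $\Lambda$ is bounded away from zero, and $|m(t)|<1$ for every $t$. Comparing $z_K$ with smooth curves that have the right endpoints and approximate $m$ in $L^2$ shows that $z_K\to m$ in $L^2$.

All the marginals lie on the unit circle, so $W_2(\rho_t^\pi,\mu_k)\ge\big|1-|z_K(t)|\big|$. The induced action is thus at least $w\int\Lambda_K(1-|z_K|)^2\gtrsim K$. ∎

**Proposition 4.3.** Constants here depend on $\eta$. We have $q\ge1$, $\ell=1$ and $\gamma\asymp1$.

Let $P=\lfloor\varepsilon K^{3-\alpha}\rfloor$, with $\varepsilon>0$ small and fixed below. Use the marginals (9), with $R/K$ sufficiently large, and set $\mu_0=\mu_1$ and $\mu_N=\mu_K$. Lemma A.2 gives

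$$0<F^*\lesssim KV(P)\lesssim KP^{1-\alpha}.$$

Consider the tuple $x_k=\iota(k/P-\lfloor k/P\rfloor)$ for $k\in[K]$, with $x_0=x_1$ and $x_N=x_K$. It jumps back at most $K/P$ times, so $D_m^2\lesssim K\min(m/P,1)$. Hence $c(x)\lesssim KJ(P)\lesssim K/P$.

Averaging any tuple over the rotations of the polygon produces a coupling with the same cost. So every optimal coupling is concentrated on tuples that minimize $c$. Fix such a tuple and its path $X$. It satisfies $\mathcal A(X;x)\lesssim K/P$.

This bound keeps $X$ within $O(K)$ of $x_1$, and hence within $R/2$ of $x_1$. On that ball, $\theta=R\arg$ is well defined and 2-Lipschitz.

Since $\kappa\gtrsim K^{-\alpha}$ on $[-K,K]$, some index $k$ satisfies

$$\int_0^N|X_t-x_k|^2dt\lesssim K^\alpha/P\le\varepsilon K(K/P)^2 .$$

For small $\varepsilon$, there are then times $a\in[1,K/4]$ and $b\in[3K/4,K]$ with $|X_a-X_b|\le K/(8P)$. The function $\psi(t)=\theta(X_t)-t/P$ therefore falls by at least $K/(4P)$ between $a$ and $b$. It also satisfies $\int\dot\psi^2\lesssim K/P$.

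Write $\langle\cdot\rangle$ for the distance to $\mathbb Z$. For large $K$,

$$\frac KP\lesssim\int_a^b\langle\psi\rangle\,|\dot\psi|\le\Big(\int_1^K\langle\psi\rangle^2\Big)^{1/2}\Big(\int_1^K\dot\psi^2\Big)^{1/2}.$$

Hence $\int_1^K\langle\psi\rangle^2\gtrsim K/P$.

For $k=\lfloor t\rfloor$ we have $\kappa(t-k)\gtrsim1$. Since $|X_t|\ge R/2$, we also have

$$\operatorname{dist}(X_t,\operatorname{supp}\mu_k)\gtrsim\langle\theta(X_t)-k/P\rangle\ge\langle\psi(t)\rangle-1/P .$$

Finally, $W_2^2(\rho_t^\pi,\mu_k)\ge\mathbb E\operatorname{dist}(X_t,\operatorname{supp}\mu_k)^2$. As $P\to\infty$, the error $O(K/P^2)$ from the term $1/P$ is negligible, and $F(\rho^\pi)\gtrsim K/P$. Therefore

$$F(\rho^\pi)/F^*\gtrsim P^{\alpha-2}\asymp K^{(\alpha-2)(3-\alpha)}.\qquad∎$$
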